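# APPROXIMATIONS OF BAYES DECISION PROBLEMS: THE BEST AND THE WORST MONTE CARLO SCHEME

Claude

*Autonomous unpublished manuscript*

## Summary

The Bayes risk is commonly approximated by minimizing a Monte Carlo estimate of the expected loss. We determine all constant limits of these infima as the sampling scheme ranges over those obeying the law of large numbers for integrable functions. The state space is Polish, the loss is nonnegative and finite, the Bayes risk is finite, and the sampled infima are assumed Borel. The action space needs no topology. The limits fill an interval whose endpoints are given explicitly in terms of the loss and the prior.

It follows that a convergent scheme exists if and only if no finitely additive randomized action has upper expected loss below the Bayes risk. In that case importance sampling converges almost surely, with any importance function, for suitably dependent draws. We also characterize the problems for which every scheme converges and, under one more measurability assumption, those for which some scheme yields asymptotically Bayes actions.

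**Keywords:** Bayesian decisions, Monte Carlo importance sampling, convergence of infima, marginal problems, finitely additive randomization.

## 1. Introduction and Problem Setting

Let $A$ be a nonempty set of actions, $\Theta$ a Polish space of states, $\Pi$ a prior or posterior Borel probability on $\Theta$, and $L$ a loss function. The quantity to be computed is the Bayes risk

$$r=\inf_{a\in A}f(a),\qquad f(a)=\int L(a,\theta)\,\Pi(d\theta).\tag{1.1}$$

We assume throughout:

**B1** $L$ takes values in $[0,\infty)$ and is Borel in $\theta$ for each $a$.

**B2** $r<\infty$.

**B3** For each $m$, the function $(q,\theta)\mapsto\inf_a\sum_{i=1}^m q_iL(a,\theta_i)$ is Borel on $[0,\infty)^m\times\Theta^m$.

Given B1, condition B3 holds in each of three *standard cases*:

- $A$ is countable;
- $A$ is separable metric and $L$ is upper semicontinuous, for instance continuous, in $a$;
- $A$ is $\sigma$-compact metric and $L$ is lower semicontinuous on $A\times\Theta$.

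In the first two cases the infimum can be taken over a countable set. In the third, the infimum over each compact set is lower semicontinuous.

Importance sampling uses a probability $P$ with $\Pi\ll P$, a finite Borel density $w=d\Pi/dP$, and draws $\theta_1,\theta_2,\dots$ with law $P$. It replaces $f$ by

$$f_n(a)=\frac1n\sum_{i=1}^nL(a,\theta_i)w(\theta_i).\tag{1.2}$$

Berger and Salinetti [3, Theorem 3.6] treat independent draws, with $A$ separable metric, $L$ lower semicontinuous, and $w$ bounded and lower semicontinuous. They prove that $\inf f_n\to r$ almost surely (a.s.) exactly when, a.s. and for every $\varepsilon>0$, the approximating problems have $\varepsilon$-optimal solutions that stay in a compact set.

This criterion is a property of the random approximations produced by one sampler. When it fails, it does not tell whether the sampler or the decision problem is at fault, and both can happen. Take $\Pi$ uniform on $[0,2\pi)$ and $L(a,\theta)=1-\cos a\theta$, with $A$ either the odd or the even positive integers. In both problems $r=1$, and independent importance sampling from any density returns $0$. The pair $(\theta,\theta+\pi)$ gives the exact value in the first problem, whereas no finite sample does better than $0$ in the second (Example 3.8).

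We therefore let the sampler vary. Write $Q\varphi=\int\varphi\,dQ$, with $0\cdot\infty=0$. A *scheme* for $\Pi$ is a sequence of random measures $\Pi_n=\sum_{i\le N_n}W_{ni}\delta_{\theta_{ni}}$, each with finitely many atoms and finite nonnegative weights, such that

$$\Pi_n\varphi\to\Pi\varphi\ \text{ in probability, for every Borel }\varphi:\Theta\to[0,\infty]\text{ with }\Pi\varphi<\infty.\tag{1.3}$$

Its approximating functionals are $f_n(a)=\Pi_nL(a,\cdot)$. The scheme is *strong* if (1.3) holds a.s. for each $\varphi$. A random measure $Q$ is *unbiased* if $E\,Q\varphi=\Pi\varphi$ for all Borel $\varphi\ge0$.

Independent importance sampling, self-normalized or not, is a strong scheme. So is an ergodic Markov chain with invariant law $\Pi$, started from a law absolutely continuous with respect to $\Pi$. For unbiased $\Pi_n$ it suffices to check (1.3) on bounded Lipschitz functions, because these are dense in $L^1(\Pi)$ and $E|\Pi_n\varphi-\Pi_n\varphi'|\le\Pi|\varphi-\varphi'|$. This covers the usual antithetic, stratified and randomized quasi-Monte Carlo rules. Deterministic quadratures for a nonatomic $\Pi$ are not schemes in this sense.

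The question is the following: *which limits can $\inf f_n$ have, and what conditions on $L$ and $\Pi$ alone are necessary and sufficient for some scheme, or for every scheme, to give $r$?*

Work since [3] has established epi-convergence for independent [1], ergodic [12] and randomized quasi-Monte Carlo [10] sampling, and for varying measures and integrands [5]. Passing from epi-convergence to infima still requires control of the approximate solutions. For independent draws, Talagrand [13] characterized uniform convergence of $f_n$, and Vapnik and Chervonenkis [15] characterized a strict form of consistency. The example above shows that such conditions are not necessary once dependence is allowed. Freimer, Linderoth and Thomas [6] studied how particular dependent designs reduce the bias of the optimal value. Finite one-sided bracketing is a known sufficient condition for consistency [4]. For bounded separable classes, finite bracketing is equivalent to uniform convergence along all setwise convergent nets of measures; see van Handel [14], who builds on work of Stute and Topsøe. We know of no earlier characterization of the problems that admit a convergent scheme.

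Section 2 shows that the possible limits form an interval $[r_-,r_+]\subset[0,r]$. The endpoint $r_-$ is a supremum of lower Darboux sums. The endpoint $r_+$ is the least upper expected loss of a finitely additive randomized action. The main step is to attain $r_+$ with a single identically distributed sequence that obeys the strong law for every integrable function. Section 3 derives the criteria for Bayesian problems, the principal one being Theorem 3.2, and shows that stationary samplers do not always suffice. The optimal sequence depends on $L$ and $\Pi$ and is obtained by duality; no claim is made about the cost of simulating it.

## 2. Limits of Infima of Sampled Integral Functionals

In this section $(g,P)$ is any pair satisfying B1–B3 in place of $(L,\Pi)$. Put $g_a=g(a,\cdot)$, $f(a)=Pg_a$ and $r=\inf f$. The letter $Q$ denotes a finite measure with finite support, $|Q|$ is its mass, and

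$$v(Q)=\inf_{a\in A}Qg_a .$$

The functional $v$ is finite, nondecreasing, positively homogeneous and superadditive. For a scheme $\{P_n\}$ for $P$ we have $\inf f_n=v(P_n)$.

For a finite Borel partition $\mathcal C$ of $\Theta$ into nonempty cells, define

$$s(\mathcal C)=\inf_{a\in A}\sum_{C\in\mathcal C}P(C)\inf_{\theta\in C}g(a,\theta),\qquad r_-=\sup_{\mathcal C}s(\mathcal C).\tag{2.1}$$

Refining $\mathcal C$ does not decrease $s(\mathcal C)$, and $r_-\le r$.

Let $\mathcal M$ be the set of finitely additive probabilities on all subsets of $A$. It is weak* compact in $\ell^\infty(A)^*$. For $\nu\in\mathcal M$ and $\chi:A\to[0,\infty)$ put $\nu(\chi)=\sup_M\int(\chi\wedge M)\,d\nu$. This functional is monotone and positively homogeneous. It is also additive, since

$$(\chi+\chi')\wedge M\le\chi\wedge M+\chi'\wedge M\le(\chi+\chi')\wedge2M.$$

The loss of the randomized action $\nu$ is $g_\nu(\theta)=\nu(g(\cdot,\theta))\in[0,\infty]$. It need not be measurable, so its risk is defined as an upper integral:

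$$R(\nu)=\inf\{Pu:\ u\text{ Borel},\ u\ge g_\nu\text{ on }\Theta\},\qquad r_+=\inf_{\nu\in\mathcal M}R(\nu).\tag{2.2}$$

The infimum defining $R(\nu)$ is attained by the pointwise infimum of a minimizing sequence. Point masses show that $r_+\le r$. By additivity, for every $Q$ and $\nu$,

$$v(Q)\le\nu(a\mapsto Qg_a)=Qg_\nu .\tag{2.3}$$

**2.4 Proposition:** *For every scheme and every $\varepsilon>0$,*

$$\operatorname{Prob}\{r_--\varepsilon\le v(P_n)\le r_++\varepsilon\}\to1.$$

*For a strong scheme, $r_-\le\liminf v(P_n)\le\limsup v(P_n)\le r_+$ a.s. Moreover, $E\,v(Q)\le r_+$ for every unbiased random $Q$.*

**Proof:** For each partition $\mathcal C$, nonnegativity of $g$ gives

$$v(P_n)\ge s(\mathcal C)\min_{C\in\mathcal C,\ P(C)>0}\frac{P_n(C)}{P(C)},$$

and the minimum tends to $1$. For the other bound, choose $\nu$ and a Borel $u\ge g_\nu$ with $Pu<r_++\varepsilon$. By (2.3), $v(P_n)\le P_nu\to Pu$. Likewise $E\,v(Q)\le E\,Qu=Pu$. ∎

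In particular $r_-\le r_+$. To show that both bounds are attained we use two published theorems.

*Kellerer's duality theorem* [9, Theorem 2.14 and Corollary 2.18]. Let $\mu_1,\dots,\mu_m$ be Borel probabilities on the Polish space $\Theta$, and let $c:\Theta^m\to[0,M]$ be Borel. Then

$$\sup_\gamma\int c\,d\gamma=\inf\Big\{\sum_{i=1}^m\mu_iu_i:\ c(\theta_1,\dots,\theta_m)\le\sum_{i=1}^mu_i(\theta_i)\text{ on }\Theta^m\Big\}.\tag{2.5}$$

Here $\gamma$ ranges over the probabilities with marginals $\mu_i$, and $u_i:\Theta\to(-\infty,\infty]$ is Borel and $\mu_i$-integrable. The $u_i$ may be taken bounded. Indeed, the numbers $b_i=\inf u_i$ are finite and have nonnegative sum, so replacing $u_i$ by $u_i\wedge(b_i+M)$ preserves the constraint.

*Komlós' theorem* [11]. A sequence bounded in $L^1(P)$ has a subsequence whose Cesàro means converge $P$-almost everywhere.

The next lemma is a version of the separation argument for finitely additive strategies in Heath and Sudderth [7].

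**2.6 Lemma:** *Let $u:\Theta\to[0,\infty]$ satisfy $Qu\ge v(Q)$ for every finitely supported probability $Q$ with rational weights. Then $g_\nu\le u$ on $\Theta$ for some $\nu\in\mathcal M$.*

**Proof:** We may assume that $u$ is finite somewhere. Let $F\subset\{u<\infty\}$ be finite and nonempty. Any probability $Q$ on $F$ is a limit of rational probabilities $Q_j\ge(1-1/j)Q$ on $F$. Since $Q_ju\ge v(Q_j)\ge(1-1/j)v(Q)$, we get $Qu\ge v(Q)$.

It follows that $u|_F$ lies in the closure of

$$\operatorname{conv}\{g_a|_F:a\in A\}+[0,\infty)^F .$$

Otherwise a linear functional would separate them strictly. Its coefficients would be nonnegative and, after normalization, would define a probability $Q$ with $Qu<v(Q)$.

Hence for each $\varepsilon>0$ there is a finitely supported probability $\nu_{F,\varepsilon}$ on $A$ whose loss is at most $u+\varepsilon$ on $F$. Let $\nu\in\mathcal M$ be a cluster point of this net as $F$ increases and $\varepsilon$ decreases to $0$. Then $\nu(g(\cdot,\theta)\wedge M)\le u(\theta)$ for all $\theta$ and $M$. ∎

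Put $H_m(\theta_1,\dots,\theta_m)=v(m^{-1}\sum_i\delta_{\theta_i})$, and let $\Gamma_m$ be the set of probabilities on $\Theta^m$ with all marginals equal to $P$. The following duality identifies $r_+$ as the supremum of the expected values of unbiased designs. Passing to the limit through convex combinations of dual functions is a familiar device in transport theory; see [2].

**2.7 Proposition:** *The infimum defining $r_+$ is attained, and*

$$r_+=\sup\Big\{\int(H_m\wedge M)\,d\gamma:\ m\ge1,\ M\ge1,\ \gamma\in\Gamma_m\Big\}.$$

**Proof:** Call the supremum $\sigma$. Proposition 2.4 gives $\sigma\le r_+<\infty$.

Fix $k$, and apply (2.5) with $m=k!$ and $c=H_m\wedge k$. We obtain bounded Borel $u_1,\dots,u_m$ with $c\le\sum_iu_i(\theta_i)$ everywhere, such that $U_k=u_1+\dots+u_m$ satisfies $PU_k\le\sigma+1/k$. The function $c$ is symmetric, so averaging over the cyclic permutations of its arguments gives

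$$c(\theta_1,\dots,\theta_m)\le\frac1m\sum_{i=1}^mU_k(\theta_i).$$

Taking all the $\theta_i$ equal shows that $U_k\ge0$. A rational probability $Q$ is an empirical measure of $k!$ points, with repetitions, once $k$ is large. Therefore

$$QU_k\ge v(Q)\quad\text{for all sufficiently large }k.\tag{2.8}$$

By Komlós' theorem, the Cesàro means $V_j$ of some subsequence of $\{U_k\}$ converge almost everywhere. Define $u=\limsup_jV_j$ at *every* point of $\Theta$. Fatou's lemma gives $Pu\le\sigma$. For each rational probability $Q$, finiteness of its support and (2.8) give

$$Qu\ge\limsup_jQV_j\ge v(Q).$$

Lemma 2.6 now provides $\nu$ with $g_\nu\le u$. Thus $r_+\le R(\nu)\le Pu\le\sigma$. ∎

Nearly optimal designs may be long and strongly dependent. We next join them into one sequence without losing the strong law.

**2.9 Proposition:** *There is a sequence $\theta_1,\theta_2,\dots$, each term with law $P$, whose empirical measures $P_n=n^{-1}\sum_{i\le n}\delta_{\theta_i}$ form a strong scheme and satisfy $v(P_n)\to r_+$ a.s.*

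**Proof:** For $k\ge1$ choose $m_k$, $M_k\ge1$ and $\gamma_k\in\Gamma_{m_k}$ with

$$\int(H_{m_k}\wedge M_k)\,d\gamma_k\ge r_+-1/k.$$

Set $T_0=1$ and choose integers recursively so that

$$T_k\ge2^km_kM_k^2\,T_{k-1},\qquad m_k\text{ divides }T_{k+1}-T_k\qquad(k\ge1).\tag{2.10}$$

*Stage $k$* consists of the indices $T_k<i\le T_{k+1}$. Cut it into consecutive blocks of length $m_k$, and give each block the law $\gamma_k$. All blocks, within and across stages, are independent. The first $T_1$ terms are further independent draws from $P$ and affect none of the limits below.

Let $e(B)$ be the last index of a block $B$. Ratios of consecutive block ends tend to $1$, since $m_k/T_k\to0$. Comparison with an integral gives

$$\sum_{B\text{ in stage }k}\frac{m_k^2}{e(B)^2}\le\frac{m_k}{T_k}\le\frac{2^{-k}}{M_k^2T_{k-1}}.\tag{2.11}$$

*The strong law.* Let $\varphi\ge0$ be Borel with $P\varphi<\infty$. By nonnegativity it suffices to prove convergence along the block ends. For $i$ in stage $k$, write $\varphi(\theta_i)=X_i+Y_i+Z_i$. The three terms are $\varphi(\theta_i)$ multiplied by the indicators of

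$$\{\varphi(\theta_i)\le T_{k-1}\},\qquad\{T_{k-1}<\varphi(\theta_i)\le T_{k+1}\},\qquad\{\varphi(\theta_i)>T_{k+1}\}.$$

The sum of the $X_i$ over a block of stage $k$ has variance at most $m_k^2T_{k-1}P\varphi$. By (2.11), these variances divided by $e(B)^2$ are summable. Also $EX_i\to P\varphi$. Kolmogorov's criterion for independent summands gives $e^{-1}\sum_{T_1<i\le e}X_i\to P\varphi$ a.s. along the block ends $e$.

Let $S_k$ be the maximum, over $l$, of the average of the $Y_i$ over the first $l$ blocks of stage $k$. These blocks are independent and identically distributed. The maximal ergodic inequality therefore gives

$$\operatorname{Prob}\{S_k>\varepsilon\}\le\varepsilon^{-1}P\big(\varphi\,1_{\{T_{k-1}<\varphi\le T_{k+1}\}}\big).$$

The right sides sum to at most $2P\varphi/\varepsilon$, so $S_k\to0$ a.s. For a block end $e$,

$$\sum_{T_1<i\le e}Y_i\le\sum_kS_k\,\#\{i\le e:\ i\text{ in stage }k\}=o(e)\quad\text{a.s.}$$

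Finally, since $T_{k+1}\ge2T_k$,

$$\sum_i\operatorname{Prob}\{Z_i\ne0\}\le\sum_kT_{k+1}P\{\varphi>T_{k+1}\}\le2P\varphi .$$

So a.s. only finitely many $Z_i$ are nonzero, and these are finite. This proves $P_n\varphi\to P\varphi$ a.s.

*The infima.* For a block $B$ of stage $k$, put

$$\xi_B=m_k\big(H_{m_k}((\theta_i)_{i\in B})\wedge M_k\big).$$

Superadditivity and nonnegativity of $v$ give $n\,v(P_n)\ge\sum_{e(B)\le n}\xi_B$. The $\xi_B$ are independent, with $E\xi_B\ge m_k(r_+-1/k)$ and variance at most $m_k^2M_k^2$. By (2.11) and Kolmogorov's criterion, $\liminf v(P_n)\ge r_+$ a.s. Proposition 2.4 supplies the opposite bound. ∎

**2.12 Remark:** Concatenating independent blocks of a single law $\gamma_k$, with a uniformly distributed starting phase, gives a stationary ergodic sequence. Superadditivity shows that $\liminf v(P_n)\ge r_+-1/k$ a.s. for it. Thus stationary samplers come arbitrarily close to $r_+$. They need not attain it, as Example 3.9 shows.

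We turn to the lower endpoint. Limits of deterministic tagged sums under refinement of partitions were studied by Kadets and Tseytlin [8], and a related choice of tags appears in [14, Section 4.1]. Here the tags must be random and unbiased, which again calls for (2.5).

Call a finite Borel partition *$n$-fine* if its cells of diameter greater than $2^{-n}$ have total probability at most $2^{-n}$. Every finite Borel partition has an $n$-fine refinement, because $\Theta$ is separable.

**2.13 Proposition:** *There is a scheme of unbiased stratified probability measures $P_n$, converging weakly to $P$ a.s., such that $v(P_n)\to r_-$ a.s.*

**Proof:** Let $C_1,\dots,C_m$ be the cells of positive probability in a partition $\mathcal C$. Put $p_j=P(C_j)$, $\mu_j=P(\cdot\mid C_j)$, $M=r+1$, and

$$c(\theta_1,\dots,\theta_m)=v\Big(\sum_jp_j\delta_{\theta_j}\Big)\wedge M.$$

We claim that, with $\gamma$ ranging over the couplings of $\mu_1,\dots,\mu_m$,

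$$\inf_\gamma\int c\,d\gamma\le r_-.\tag{2.14}$$

By (2.5) applied to $M-c$, the left side is the supremum of $\sum_j\mu_j\varphi_j$ over bounded Borel functions with $\sum_j\varphi_j(\theta_j)\le c$ everywhere. Approximating from below, we may take the $\varphi_j$ simple. Let $\mathcal D$ be a finite refinement of $\mathcal C$ on whose cells they are all constant.

Fix $a$, and put $d_j=\inf_\theta[p_jg(a,\theta)-\varphi_j(\theta)]$. The constraint implies $\sum_jd_j\ge0$. For a cell $D\subset C_j$ of $\mathcal D$ we have $p_j\inf_Dg_a\ge\varphi_j|_D+d_j$. Multiplying by $P(D)/p_j$ and summing gives

$$\sum_{D\in\mathcal D}P(D)\inf_Dg_a\ge\sum_j\mu_j\varphi_j.$$

Hence $\sum_j\mu_j\varphi_j\le s(\mathcal D)\le r_-$, which proves (2.14).

Now choose $n$-fine partitions $\mathcal C_n$ with $s(\mathcal C_n)\ge r_--2^{-n}$. For $\mathcal C_n$, draw $(\theta_j)$ from a coupling with $\int c\,d\gamma\le r_-+2^{-n}$, and let $P_n=\sum_jp_j\delta_{\theta_j}$. This measure is unbiased, and $\theta_j\in C_j$ a.s. Therefore, a.s., every bounded Lipschitz $\varphi$ satisfies

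$$|P_n\varphi-P\varphi|\le2^{-n}(\operatorname{Lip}\varphi+2\|\varphi\|_\infty).$$

So $\{P_n\}$ is a scheme and converges weakly a.s. The variables $v(P_n)\wedge M-s(\mathcal C_n)$ are a.s. nonnegative and have expectations at most $2^{1-n}$. They therefore tend to $0$ a.s. Since $M>r_-$, we conclude that $v(P_n)\to r_-$ a.s. ∎

The scheme just constructed is not asserted to be strong.

**2.15 Theorem:** *Let $(g,P)$ satisfy B1–B3. A number $t$ is the limit in probability of $\inf f_n$ for some scheme if and only if*

$$r_-\le t\le r_+.$$

*For each such $t$, the scheme can be chosen so that $\inf f_n\to t$ a.s. Both endpoints are attained by unbiased schemes, and $r_+$ by a strong one.*

**Proof:** By Propositions 2.4, 2.9 and 2.13, only the case $r_-<t<r_+$ remains. Realize the two extremal schemes $P_n^-$ and $P_n^+$ on one probability space, and put $P_n^\lambda=\lambda P_n^++(1-\lambda)P_n^-$.

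The function $\lambda\mapsto v(P_n^\lambda)$ is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. Let $\lambda_n$ be the least solution of $v(P_n^\lambda)=t$, or $0$ if there is none. It is measurable by continuity in $\lambda$. Almost surely, a solution exists for all large $n$. Since $P_n^{\lambda_n}\varphi$ lies between $P_n^-\varphi$ and $P_n^+\varphi$, the sequence $\{P_n^{\lambda_n}\}$ is a scheme. ∎

Convergence of the infima does not by itself make the computed actions good. For that question put

$$A_\varepsilon=\{a:f(a)>r+\varepsilon\},$$

and assume:

**B4** Condition B3 holds with $A$ replaced by any nonempty $A_\varepsilon$.

This is automatic in the three standard cases. In the third, $f$ is lower semicontinuous by Fatou's lemma, so $A_\varepsilon$ is open and hence $\sigma$-compact. An action $a$ is *$\eta$-optimal* for $f_n$ if $f_n(a)<\inf f_n+\eta$.

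**2.16 Theorem:** *Under B1–B4 the following are equivalent.*

*(a) For some scheme, $\inf f_n\to r$ in probability and, for every $\varepsilon>0$ and every sequence of positive constants $\eta_n\downarrow0$,*

$$\operatorname{Prob}\{A_\varepsilon\text{ contains an }\eta_n\text{-optimal action for }f_n\}\to0.$$

*(b) For every $\varepsilon>0$ there is $\delta>0$ such that*

$$R(\nu)\ge r+\delta\,\nu(A_\varepsilon)\qquad\text{for all }\nu\in\mathcal M.\tag{2.17}$$

*(c) There is a sequence with all terms of law $P$ whose empirical measures form a strong scheme with the following property. Almost surely, $\inf f_n\to r$, and $f(a_n)\to r$ for every sequence of actions with $f_n(a_n)-\inf f_n\to0$.*

**Proof:** Put $D_n(\varepsilon)=\inf_{A_\varepsilon}f_n-\inf_Af_n$, with $\inf\emptyset=\infty$. The event in (a) is $\{D_n(\varepsilon)<\eta_n\}$.

*(c) implies (a).* Under (c), $\liminf D_n(\varepsilon)>0$ a.s. Otherwise one could choose asymptotically optimal actions lying in $A_\varepsilon$ infinitely often. Assertion (a) follows.

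*(a) implies (b).* The variables $D_n(\varepsilon)$ cannot tend to $0$ in probability, since some $\eta_n\downarrow0$ would then violate (a). So $\limsup\operatorname{Prob}\{D_n(\varepsilon)>\delta\}>0$ for some $\delta>0$. On this event,

$$f_n(a)\ge\inf f_n+\delta1_{A_\varepsilon}(a)\qquad\text{for all }a.$$

Let $R(\nu)<\infty$, and take a Borel $u\ge g_\nu$ with $Pu=R(\nu)$. Applying $\nu$ and using (2.3), we get $P_nu\ge\inf f_n+\delta\nu(A_\varepsilon)$ on the same event. Since $P_nu-\inf f_n\to R(\nu)-r$ in probability, (2.17) follows.

*(b) implies (c).* Choose $\delta_k\in(0,1]$ satisfying (2.17) for $\varepsilon=1/k$, and put

$$\psi=\sum_{k\ge1}2^{-k}\delta_k1_{A_{1/k}},\qquad t_k=\sum_{j\ge k}2^{-j}\delta_j,\qquad g'(a,\theta)=g(a,\theta)+1-\psi(a).$$

Primes will denote quantities computed for $g'$. The sets $A_{1/k}$ increase with $k$, so $\psi=\sup_kt_k1_{A_{1/k}}$. Consequently

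$$v'(Q)=|Q|+\min\Big\{v(Q),\ \inf_k\Big[\inf_{a\in A_{1/k}}Qg_a-|Q|t_k\Big]\Big\}.$$

By B4, the pair $(g',P)$ satisfies B1–B3.

The series for $\psi$ converges uniformly. Averaging (2.17) with weights $2^{-k}$ therefore gives $R(\nu)\ge r+\nu(\psi)$. Hence $R'(\nu)=R(\nu)+1-\nu(\psi)\ge r+1$ for every $\nu$. Proposition 2.9, applied to $g'$, yields a sequence for which

$$\liminf_n\ \inf_a\,[f_n(a)-\psi(a)]\ge r\quad\text{a.s.}$$

As $\psi\ge0$ and the scheme is strong, $\inf f_n\to r$ a.s. Also, a.s., $\liminf_n\inf_{A_{1/k}}f_n\ge r+t_k$ for every $k$. Every sequence with $f_n(a_n)-\inf f_n\to0$ is thus eventually outside each $A_{1/k}$. ∎

## 3. Convergent Monte Carlo Schemes for Bayesian Decision Problems

We return to problem (1.1). From now on $v$, $R$, $r_-$ and $r_+$ refer to $(L,\Pi)$, and $L_\nu(\theta)=\nu(L(\cdot,\theta))$.

Fix any importance measure $P$ with $\Pi\ll P$, and put $g=Lw$. The pair $(g,P)$ has the same $f$ as $(L,\Pi)$. It inherits B1–B3, and B4 when that is assumed. It also assigns the same risk to every randomized action:

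$$\inf\{Pu:\ u\text{ Borel},\ u\ge g_\nu\}=R(\nu).\tag{3.1}$$

To see this, note that $g_\nu=wL_\nu$. If $u\ge L_\nu$, then $uw\ge g_\nu$ and $P(uw)=\Pi u$. Conversely, let $u\ge g_\nu$. The function equal to $u/w$ on $\{w>0\}$ and to $\infty$ elsewhere majorizes $L_\nu$, and its $\Pi$-integral is at most $Pu$.

**3.2 Theorem:** *Let $(L,\Pi)$ satisfy B1–B3, and let $P$ be any probability with $\Pi\ll P$. The following are equivalent.*

*(a) For some scheme for $\Pi$, the infima converge in probability to the Bayes risk $r$.*

*(b) There are draws $\theta_1,\theta_2,\dots$, each with law $P$ and obeying the strong law for every $P$-integrable function, such that*

$$\inf_{a\in A}\frac1n\sum_{i=1}^nL(a,\theta_i)w(\theta_i)\to r\quad\text{a.s.}$$

*(c) For every finitely additive probability $\nu$ on $A$, with $\int^*$ denoting the upper integral,*

$$\int^*\Big(\int_AL(a,\theta)\,\nu(da)\Big)\Pi(d\theta)\ \ge\ \inf_{a\in A}\int L(a,\theta)\,\Pi(d\theta).\tag{3.3}$$

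*Whether or not these conditions hold, $r-r_+$ is the least asymptotic error of any scheme, and it is attained a.s. by (1.2) with suitably dependent draws of law $P$.*

**Proof:** Condition (c) says that $r_+=r$. By Proposition 2.4, every scheme satisfies $r-\inf f_n\ge r-r_+-\varepsilon$ with probability tending to one. In particular, (a) implies (c).

By (3.1) and Proposition 2.9 for $(Lw,P)$, there are draws obeying the strong law for which the infima of (1.2) tend to $r_+$ a.s. This proves the last assertion and shows that (c) implies (b).

Under (b), the measures $n^{-1}\sum_{i\le n}w(\theta_i)\delta_{\theta_i}$ form a scheme for $\Pi$, which gives (a). ∎

Thus, if any scheme converges, formula (1.2) can be made to converge by changing only the dependence among the draws. No boundedness or semicontinuity of $w$ is needed.

**3.4 Remark:** Inequality (3.3) always holds for finitely supported $\nu$. The only obstruction to convergence is therefore a failure of Fubini's theorem for finitely additive randomizations.

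**3.5 Theorem:** *Let $(L,\Pi)$ satisfy B1–B4, and let $\Pi\ll P$. Some scheme for $\Pi$ has property (a) of Theorem 2.16 if and only if, for every $\varepsilon>0$, (2.17) holds for some $\delta>0$. In that case there are draws of law $P$ such that, a.s., the functionals (1.2) satisfy $\inf f_n\to r$, and $f(a_n)\to r$ whenever $f_n(a_n)-\inf f_n\to0$.*

**Proof:** Apply Theorem 2.16 to $(L,\Pi)$ and, using (3.1), to $(Lw,P)$. ∎

The lower endpoint decides when the choice of scheme is immaterial.

**3.6 Theorem:** *Under B1–B3, $\inf f_n\to r$ in probability for every scheme if and only if $r_-=r$. In that case the convergence is a.s. for every strong scheme.*

**Proof:** This follows from $r_+\le r$ and Propositions 2.4 and 2.13. ∎

The usual compactness argument shows that the tail condition of [3, Theorem 3.11], slightly weakened, implies this criterion.

**3.7 Proposition:** *In addition to B1–B3, let $A$ be metric and $L$ lower semicontinuous on $A\times\Theta$. Suppose that, for every $t<r$ and every compact $T\subset\Theta$, there is a compact $K\subset A$ with $L\ge t$ on $(A\setminus K)\times T$. Then $r_-=r$.*

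**Proof:** We may assume $r>0$. Fix $0<t<r$, a compact $T$, and the corresponding $K$. Take $n$-fine partitions $\mathcal C_n$ in which $T$ is a union of cells. Choose actions $a_n$ with

$$\sum_{C\in\mathcal C_n}\Pi(C)\inf_CL(a_n,\cdot)\le r_-+1/n.$$

If $a_n\notin K$ infinitely often, then $r_-\ge t\,\Pi(T)$.

Otherwise a subsequence converges to some $a\in K$. By the Borel–Cantelli lemma, for almost every $\theta$ the cell $C_n(\theta)$ containing $\theta$ has diameter tending to $0$. Along the subsequence, lower semicontinuity gives $\liminf\inf_{C_n(\theta)}L(a_n,\cdot)\ge L(a,\theta)$. Fatou's lemma then yields $r_-\ge f(a)\ge r$.

In either case $r_-\ge t\,\Pi(T)$. Let $t\uparrow r$ and $\Pi(T)\uparrow1$. ∎

For instance, let $A=\Theta=\mathbb R^q$ and $L(a,\theta)=\Phi(\|a-\theta\|)$, where $\Phi$ is finite, nonnegative, nondecreasing and lower semicontinuous, and $r<\infty$. Since $r\le\sup\Phi$, Proposition 3.7 applies. So the conclusion of [3, Theorem 3.15] holds for every strong scheme, without condition (3.16) of that paper.

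The first example shows that existence of a convergent scheme cannot be read off from the behaviour of independent sampling, even for bounded smooth losses.

**3.8 Example:** Let $\Theta=\mathbb R$, let $\Pi$ be uniform on $[0,2\pi)$, and let $A$ be an infinite set of positive integers. Take $L(a,\theta)=1-\cos a\theta$, so that $f\equiv1$.

By Weyl's theorem [16], $(ax)_{a\in A}$ is equidistributed modulo $2\pi$ for almost every $x$. Apply this to the nonzero integer combinations of $\theta_1,\dots,\theta_n$. Weyl's criterion shows that, for almost every $(\theta_1,\dots,\theta_n)$, the vectors $(a\theta_1,\dots,a\theta_n)$ are dense modulo $2\pi$. Independent importance sampling from any density therefore gives $\inf f_n=0$ for all $n$, a.s. In particular $r_-=0$.

The set $A$ is called *Bohr recurrent* if $\inf_{a\in A}\max_{\theta\in F}L(a,\theta)=0$ for every finite nonempty $F$. We claim that *a convergent scheme exists if and only if $A$ is not Bohr recurrent.*

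If $A$ is Bohr recurrent, then $v\equiv0$ and so $r_+=0$. Otherwise there are a finite $F$ and $\varepsilon>0$ with $\max_FL(a,\cdot)\ge\varepsilon$ for all $a\in A$. Let $Q_0$ be uniform on $F\cup\{0\}$. For each $a\in A$, some $\theta\in F$ satisfies $|1+e^{ia\theta}|^2\le4-2\varepsilon$. Hence

$$\rho=\sup_{a\in A}\Big|\int e^{ia\theta}Q_0(d\theta)\Big|<1.$$

Translate the $m$-th convolution power of $Q_0$ by a variable with law $\Pi$, and reduce modulo $2\pi$. The resulting measure $Q$ is unbiased and satisfies $v(Q)\ge1-\rho^m$. Proposition 2.4 gives $r_+=1$, and Theorem 3.2 proves the claim.

The even integers are Bohr recurrent by Dirichlet's approximation theorem. The odd integers are not, as $F=\{\pi\}$ shows.

The second example shows that the draws in Theorem 3.2(b) cannot in general be stationary, whatever the importance measure. In particular, Markov chains in equilibrium do not always suffice.

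**3.9 Example:** Let $G$ be the free product of countably many groups of order two, with generators $\sigma_1,\sigma_2,\dots$. Let $\Theta$ be the set of points of $[0,1]^G$ whose coordinates are all distinct, and let $\Pi$ be the product Lebesgue measure. Then $\Theta$ is a $G_\delta$ set of full measure, hence Polish. The shift action of $G$ on $\Theta$ is free and preserves $\Pi$. Join $\theta$ to $\sigma_k\theta$ by an edge $e$ of *colour* $k(e)=k$. The resulting graph has no cycles.

Let $A$ consist of the Borel functions $a:\Theta\to[0,2]$ such that

$$a(\theta)+a(\sigma_k\theta)\ge2-2/k\qquad\text{for all }\theta\text{ and }k,$$

and put $L(a,\theta)=a(\theta)$. Integrating the constraints gives $f\ge1$. The action $a\equiv1$ shows that $r=1$.

Values in $[0,2]$ that satisfy the constraints on a finite set extend to an action, by using the value $2$ elsewhere. So $v(\sum_iq_i\delta_{\theta_i})$ is the value of a finite linear program. Its constraints depend only on which relations $\theta_i=\theta_j$ and $\theta_i=\sigma_k\theta_j$ hold. These relations define a countable Borel partition of $\Theta^m$, and on each part the value is an upper semicontinuous function of $q$ alone. Thus B3 holds.

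If $\theta$ has law $\Pi$, the measure $Q=\frac12(\delta_\theta+\delta_{\sigma_k\theta})$ is unbiased and $v(Q)\ge1-1/k$. Hence $r_+=r=1$, and the conditions of Theorem 3.2 hold.

Nevertheless, *for no importance measure $P$ and no stationary sequence with marginal $P$ do the infima of (1.2) converge to $1$ in probability.*

To prove this, define a *matching* for $Q$ to be a family $x_e\ge0$, indexed by the edges within the support of $Q$, with $\sum_{e\ni\theta}x_e\le Q\{\theta\}$ for every $\theta$. The bound $a\le2$ does not affect the value of the linear program, since truncation at $2$ preserves feasibility. Linear programming duality therefore gives

$$v(Q)=\max_x\sum_e\big(2-2/k(e)\big)x_e .$$

For a set $J$ of colours, let $\kappa_J(Q)$ be the largest total weight $\sum_ex_e$ of a matching that uses only colours in $J$. This functional is positively homogeneous and superadditive, and it is Borel by the same partition of $\Theta^m$. For a matching that attains $v(Q)$,

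$$|Q|-v(Q)=\Big(|Q|-2\sum_ex_e\Big)+2\sum_e\frac{x_e}{k(e)},$$

and both terms on the right are nonnegative. It follows that, for every integer $K\ge0$,

$$\kappa_{(K,\infty)}(Q)\ge\frac{|Q|}2-\frac{K+1}2\big(|Q|-v(Q)\big).\tag{3.10}$$

On the other hand, for disjoint sets of colours $J_1,J_2,J_3$,

$$\kappa_{J_1}(Q)+\kappa_{J_2}(Q)+\kappa_{J_3}(Q)\le|Q|.\tag{3.11}$$

Indeed, choose a root in each component of the finite forest on the support of $Q$, and assign each edge to its endpoint farther from the root. This assignment is injective. Each edge is used by at most one of the three matchings, with weight at most the mass of its assigned endpoint.

Now let $\Pi_n=n^{-1}\sum_{i\le n}w(\theta_i)\delta_{\theta_i}$ come from a stationary sequence with marginal $P$, and suppose that $v(\Pi_n)\to1$ in probability. We have $E|\Pi_n|=1$ and $0\le v(\Pi_n)\le|\Pi_n|$. Fatou's lemma then gives $E(|\Pi_n|-v(\Pi_n))\to0$.

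By (3.10) and monotone convergence, for each $K$ there are $n$ and a finite $K'>K$ with

$$E\,\kappa_{(K,K']}(\Pi_n)>1/3.$$

By superadditivity and stationarity, the same inequality holds for every multiple of $n$. Repeat this for three consecutive intervals of colours, and let $N$ be a common multiple of the three sample sizes. The expectation of the left side of (3.11) at $Q=\Pi_N$ then exceeds $1=E|\Pi_N|$, a contradiction.

## References

1. ARTSTEIN, Z., and WETS, R. J-B, Consistency of minimizers and the SLLN for stochastic programs, *J. Convex Analysis*, **2** (1995), 1–17.

2. BEIGLBÖCK, M., LÉONARD, C., and SCHACHERMAYER, W., A general duality theorem for the Monge–Kantorovich transport problem, *Studia Math.*, **209** (2012), 151–167.

3. BERGER, J. O., and SALINETTI, G., Approximations of Bayes decision problems: the epigraphical approach, Tech. Rep. #94-21C, Department of Statistics, Purdue University, 1994.

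4. DUDLEY, R. M., Consistency of M-estimators and one-sided bracketing, in *High Dimensional Probability*, Birkhäuser, Basel, 1998, 33–58.

5. FEINBERG, E. A., KASYANOV, P. O., and ROYSET, J. O., Epi-convergence of expectation functions under varying measures and integrands, arXiv:2208.03805, 2022.

6. FREIMER, M. B., LINDEROTH, J. T., and THOMAS, D. J., The impact of sampling methods on bias and variance in stochastic linear programs, *Comput. Optim. Appl.*, **51** (2012), 51–75.

7. HEATH, D. C., and SUDDERTH, W. D., On a theorem of de Finetti, oddsmaking, and game theory, *Ann. Math. Statist.*, **43** (1972), 2072–2077.

8. KADETS, V. M., and TSEYTLIN, L. M., On "integration" of non-integrable vector-valued functions, *Mat. Fiz. Anal. Geom.*, **7** (2000), 49–65.

9. KELLERER, H. G., Duality theorems for marginal problems, *Z. Wahrsch. Verw. Gebiete*, **67** (1984), 399–432.

10. KOIVU, M., Variance reduction in sample approximations of stochastic programs, *Math. Programming*, **103** (2005), 463–485.

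11. KOMLÓS, J., A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.*, **18** (1967), 217–229.

12. KORF, L. A., and WETS, R. J-B, Random lsc functions: an ergodic theorem, *Math. Oper. Res.*, **26** (2001), 421–445.

13. TALAGRAND, M., The Glivenko–Cantelli problem, *Ann. Probab.*, **15** (1987), 837–870.

14. VAN HANDEL, R., The universal Glivenko–Cantelli property, *Probab. Theory Related Fields*, **155** (2013), 911–934.

15. VAPNIK, V. N., and CHERVONENKIS, A. Ya., The necessary and sufficient conditions for consistency of the method of empirical risk minimization, *Pattern Recognition and Image Analysis*, **1** (1991), 284–305.

16. WEYL, H., Über die Gleichverteilung von Zahlen mod. Eins, *Math. Ann.*, **77** (1916), 313–352.
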